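\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}

\title{Recovering Cluster Centers at Any Noise Level: Minimax Rates for Data Missing Not at Random with Magnitude-Decaying Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When small entries are the ones most likely to be missing, clustering the observed entries distorts the cluster centers. For the missing probability $\exp(-\lambda^*x^2)$, Guan (2026) proposed MNAR-$k$-means. Its recovery theorem covers balanced Gaussian mixtures in fixed dimension whose centers differ in every coordinate, and requires $\sigma^2\log n\to0$. We show that at a fixed noise level this estimator can be inconsistent for all values of its tuning parameter, and we determine what can be achieved instead. Put $\tau^2=\sigma^2+1/\lambda^*$. For $k$ centers in $\R^p$ with a fixed Euclidean separation, uniformly consistent recovery is possible if and only if $n\gg p\tau^4+\tau^{4k-2}$. We propose an estimator with error of order $\tau\sqrt{p/n}$ when the separation is at least a constant times $\tau$. We bound its error for every smaller separation as well, and prove a matching lower bound at every fixed noise level. The upper bound has no logarithmic factors and allows unequal weights, unbounded centers, non-Gaussian noise and other magnitude-decaying mechanisms. In the Gaussian model with bounded parameters and $p>k$, the same rate is attained without knowing $\sigma$ or $\lambda^*$. We also recover the complete-data $k$-means centers, when they are unique, of any distribution with finite variance.
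\end{abstract}

\section{Introduction}

Clustering by $k$-means needs all coordinates of every data point. The $k$-POD method \cite{chi} handles incomplete data by restricting the loss to the observed entries. In general it does not recover the centers of the fully observed data, even if entries are missing completely at random (MCAR) \cite{terada}. Data missing not at random (MNAR) carry an additional bias, since the observed values are not representative. A standard example is the dropout model for single-cell data \cite{zifa}, in which an entry with value $y$ is observed with probability
\begin{equation}\label{mech}
q_{\lambda^*}(y)=1-\exp(-\lambda^*y^2),\qquad \lambda^*>0.
\end{equation}

For this mechanism, Guan \cite{guan} added a penalty at the missing positions to the $k$-POD loss. The main theorem of that paper \cite[Theorem 3.2]{guan} concerns an equally weighted mixture of $k$ Gaussians with covariance $\sigma^2I_p$, for fixed $p$. It states that the estimated centers converge to the true ones if these differ in every coordinate and $\sigma^2\log n\to0$. Thus the noise must vanish, and no rate is given. Guan asks for results under weaker conditions, for other mechanisms and for other distributions.

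Subsequent work on clustering with missing entries has concentrated on MCAR data. In \cite{guan2}, the $k$-POD centers are shown to converge at rate $n^{-1/2}$ to their own population limit, but recovery of the true centers needs bounded clusters separated in every coordinate. Even \cite{even} finds statistical and computational thresholds for recovering the labels. For MNAR data, identifiability of mixtures under other mechanisms is studied in \cite{miao,sportisse}.

More is known for fully observed Gaussian mixtures. With unit variance, bounded centers and no condition on the weights, the minimax rate for the mixing distribution is $n^{-1/(4k-2)}$ on the line \cite{hk,wy} and $(p/n)^{1/4}+n^{-1/(4k-2)}$ in $\R^p$ \cite{doss}. For separation $\Delta$, Liu and Zhang \cite{liu} combine principal components with a Fourier method and obtain the error $(p/n)^{1/4}+\Delta^{2-2k}n^{-1/2}$. Nguyen et al.\ \cite{nguyen} obtain $\Delta^{1-2k}\sqrt{p\log n/n}$ for the maximum likelihood estimator of the mixing distribution, and \cite{locscale} treats unknown covariance. These results do not transfer by reweighting the complete rows. Under \eqref{mech} such rows are typically exponentially rare in $p$, and their inverse probability weights have infinite variance because $q_{\lambda^*}(0)=0$.

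Our starting point is that \eqref{mech} hides an entry mostly when replacing it by zero does little harm. This leads to an unbiased estimator of the characteristic function whose variance does not depend on $p$. The variance bound is the one that would result from adding Gaussian noise of variance $1/\lambda^*$ to complete data. Our contributions are the following.
\begin{itemize}
\item We show that no tuning makes MNAR-$k$-means consistent in general at a fixed noise level, so a different estimator is needed (Proposition~\ref{prop:fail}).
\item We recover the complete-data $k$-means centers without a model for the data distribution (Theorem~\ref{thm:free}).
\item We give a finite-sample bound for the centers of a location mixture, for every noise level and separation, and prove that it is minimax optimal (Theorems~\ref{thm:main} and~\ref{thm:lower}). This replaces $\sigma^2\log n\to0$ by a necessary and sufficient condition (Corollary~\ref{cor}).
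\item We adapt to unknown $\sigma$ and $\lambda^*$ (Theorem~\ref{thm:adapt}), and give a variant that runs in polynomial time for fixed $k$ (Proposition~\ref{prop:alg}).
\end{itemize}

Section~\ref{sec:method} describes the method, Section~\ref{sec:theory} states the guarantees, Section~\ref{sec:opt} deals with computation, and Section~\ref{sec:concl} lists the limitations. The appendix contains all proofs.

\section{Methodology}\label{sec:method}

\subsection{Notations and preliminaries}

Let $(x,r)\in\R^p\times\{0,1\}^p$ be a data point and its observation indicator. The data are $n$ independent copies of $(r_j,r_jx_j)_{j\le p}$, which we call rows. A list of $k\ge2$ centers is written $M=(\mu_1,\dots,\mu_k)$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. We measure errors by the Hausdorff distance
\[
d_H(M,M')=\max\Big\{\max_l\min_m\|\mu_l-\mu'_m\|,\ \max_m\min_l\|\mu_l-\mu'_m\|\Big\}.
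\]
When it is less than half the separation of $M$, it equals $\max_l\|\mu_l-\mu_l'\|$ after relabeling.

\begin{assumption}[Magnitude-decaying missingness]\label{as:miss}
Given $x$, the $r_j$ are independent with $\Pr(r_j=1\mid x)=q_j(x_j)$. For some $\gamma\ge0$, all $j$ and all $y\neq0$, we have $q_j(y)>0$ and
\[
\frac{1-q_j(y)}{q_j(y)}\le\min\Big\{\frac{\gamma^2}{y^2},\frac{\gamma^4}{y^4}\Big\}.
\]
\end{assumption}

Since $e^u-1\ge\max(u,u^2)$ for $u\ge0$, mechanism \eqref{mech} satisfies this with $\gamma^2=1/\lambda^*$. The missing probability $1/(1+e^{\phi^*y^2})$, used in the experiments of \cite{guan}, satisfies it with $\gamma^2=1/\phi^*$. Complete data have $\gamma=0$. The $q_j$ are known, except in Theorem~\ref{thm:adapt}.

\subsection{Why MNAR-$k$-means fails at a fixed noise level}

The estimator of \cite{guan} minimizes
\[
\widehat L_n^\lambda(M)=\frac1n\sum_{i=1}^n\min_{l}\sum_{j=1}^p\big\{r_{ij}(x_{ij}-\mu_{lj})^2+\lambda(1-r_{ij})\mu_{lj}^2\big\}.
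\]
At a fixed noise level there are two natural targets: the means of the mixture components, and the minimizer of the complete-data risk $\E\min_l\|x-\mu_l\|^2$. The estimator can miss either one.

\begin{proposition}\label{prop:fail}
Let $p=1$, $k=2$ and $a>0$, with mechanism \eqref{mech}. Suppose that either
\begin{itemize}
\item[(i)] $x\sim\frac12\mathcal N(0,\sigma^2)+\frac12\mathcal N(a,\sigma^2)$ with $\sigma>0$, or
\item[(ii)] $x$ has a density and finite variance, and $(0,a)$ minimizes the complete-data risk.
\end{itemize}
Then there is $\epsilon>0$ such that, with probability tending to one, simultaneously for all $\lambda\ge0$, no minimizer of $\widehat L^\lambda_n$ is within $d_H$-distance $\epsilon$ of $(0,a)$.
\end{proposition}

In this example the center at zero absorbs all missing rows at no cost. The penalty therefore never corrects the upward bias of the other center.

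\subsection{Proposed method}\label{sec:proposed}

Put $w_j=1/q_j(x_j)$ if $r_j=1$ and $x_j\ne0$, and $w_j=0$ otherwise. From each row we compute
\begin{equation}\label{Z}
Z(t)=\prod_{j=1}^p\big\{1+w_j(e^{\ii t_jx_j}-1)\big\},\qquad Y=-\nabla^2Z(0).
\end{equation}
Explicitly, $Y_{jj}=w_jx_j^2$ and $Y_{jj'}=w_jw_{j'}x_jx_{j'}$ for $j\ne j'$. Only the increment $e^{\ii t_jx_j}-1$ is reweighted, and it is small where the weight is large.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{as:miss}, for all $x,t\in\R^p$ and all unit vectors $v$:
\begin{itemize}
\item[(a)] $\E[Z(t)\mid x]=e^{\ii\ip tx}$ and $\E[|Z(t)|^2\mid x]\le e^{\gamma^2\|t\|^2}$;
\item[(b)] $\E[\partial_vZ(t)\mid x]=\partial_ve^{\ii\ip tx}$ and
$\E[|\partial_vZ(t)|^2\mid x]\le2e^{\gamma^2\|t\|^2}\{\ip vx^2+\gamma^2+\gamma^4\|t\|^2\}$;
\item[(c)] $\E[Y\mid x]=xx^T$ and $\operatorname{Var}(v^TYv\mid x)\le8\gamma^2\ip vx^2+4\gamma^4$.
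\end{itemize}
\end{lemma}

Our main estimator is designed for the following model.

\begin{assumption}[Location mixture]\label{as:mix}
We have $x=\mu^*_z+\xi$, where $\Pr(z=l)=\pi^*_l\ge\pi_0>0$ for $l\le k$, and $\xi$ is independent of $z$. Moreover $\E\xi=0$, $\E\ip v\xi^2\le\sigma^2$ and $\E\ip v\xi^4\le3\sigma^4$ for all unit $v$. The law of $\xi$ and the numbers $k,\pi_0$ are known.
\end{assumption}

Gaussian noise $\mathcal N(0,\sigma^2I_p)$ is one example, but the coordinates of $\xi$ may also be dependent and heavy-tailed. Write
\[
\tau^2=\sigma^2+\gamma^2>0,\qquad \Sigma=\E\xi\xi^T,\qquad\chi(t)=\E e^{\ii\ip t\xi},\qquad F_{\pi,M}(t)=\sum_l\pi_le^{\ii\ip t{\mu_l}}.
\]
For $\|t\|\le1/\tau$ we have $|\chi(t)|\ge1-\sigma^2\|t\|^2/2\ge1/2$. Fix a level $\alpha\in(0,1)$ and split the rows into two halves.

The first half selects a subspace $V$. If $p\le k$, take $V=\R^p$. Otherwise form $K=\lceil C_0(p+\log(2/\alpha))\rceil$ disjoint blocks of $\lfloor n/(2K)\rfloor$ rows, where $C_0$ is a large absolute constant. Let $\bar Y_b$ be the average of $Y$ over block $b$, and set
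\begin{equation}\label{V}
\hat s(v)=\operatorname*{median}_{b\le K}\,v^T(\bar Y_b-\Sigma)v,\qquad
V\in\operatorname*{arg\,min}_{\dim V'=k}\ \max_{v\perp V',\,\|v\|=1}\hat s(v).
\end{equation}
Let $Q$ be the orthogonal projection onto $V^\perp$. Let $\|\cdot\|_\cB$ be the $L^2$ norm for the uniform probability measure on $\cB=\{t\in V:\|t\|\le1/\tau\}$.

Let $\widehat F(t)$ be the average of $Z(t)/\chi(t)$ over the second half. The estimator $(\hat\pi,\widehat M)$ minimizes, up to an additive error $1/n$,
\begin{equation}\label{loss}
\widehat L(\pi,M)=\|\widehat F-F_{\pi,M}\|_\cB^2+\frac{\|Q\nabla(\widehat F-F_{\pi,M})\|_\cB^2}{p\tau^2}+\frac{\max_l\|Q\mu_l\|^4}{p\tau^4}
\end{equation}
over all $M$ and all probability vectors $\pi$ with $\min_l\pi_l\ge\pi_0$.

The first term of \eqref{loss} locates the projections of the centers on $V$. The second recovers the components that $V$ misses, which may have size $\tau(p/n)^{1/4}$. The third keeps these components small when the centers are too close to be resolved. The estimator does not use the separation.

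\begin{remark}
Several ingredients are known. The weights are those of Horvitz and Thompson \cite{ht}, and $Y$ is the analogue of Lounici's MCAR covariance estimator \cite{lounici}. Splitting the sample and projecting follows \cite{doss}. Fourier methods for mixtures appear in \cite{liu,kalavasis}, among others. The analysis of \eqref{V} follows Depersin \cite{depersin}. Interpolation at the atoms and moment matching are used as in \cite{wy,hk}. What we add is the statistic \eqref{Z} with its dimension-free bounds, the last two terms of \eqref{loss} with their sharp analysis, and lower bounds that identify $\tau$ as the effective noise level.
\end{remark}

\section{Theoretical analysis}\label{sec:theory}

We begin with a result that needs no mixture model. Let $\bar Z$ and $\bar Y$ be averages over all rows. Among probability measures $P'$ with finitely many rational atoms and rational weights, let $\widehat P_n$ minimize, up to $1/n$,
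\begin{equation}\label{free}
\int_{\R^p}\Big|\bar Z(t)-\int e^{\ii\ip tu}dP'(u)\Big|^2e^{-(1+\gamma^2)\|t\|^2}dt+\Big|\operatorname{tr}\bar Y-\int\|u\|^2dP'(u)\Big|.
\end{equation}

\begin{theorem}\label{thm:free}
Let Assumption~\ref{as:miss} hold, and let $x$ have a fixed law with $\E\|x\|^2<\infty$. Suppose that, among sets of at most $k$ centers, $\E\min_l\|x-\mu_l\|^2$ has a unique minimizer $M^\circ$, consisting of $k$ points. Then any optimal $k$-means centers $\widetilde M_n$ of $\widehat P_n$ satisfy $d_H(\widetilde M_n,M^\circ)\to0$ in probability.
\end{theorem}

The set $M^\circ$ is what \cite[Assumption 3]{guan} calls the true cluster centers. Recovering it therefore requires neither Gaussian clusters nor small noise.

Our main result gives the rate for the centers of a mixture. For $\delta\in[0,1]$, with $1/0=\infty$, define
\[
\psi(N,p,\delta)=\min\Big\{\Big(\frac pN\Big)^{1/4},\ \frac1{\delta^{k-1}}\sqrt{\frac pN}\Big\}+\min\Big\{N^{-\frac1{4k-2}},\ \frac1{\delta^{2k-2}\sqrt N}\Big\}.
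\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:miss} and~\ref{as:mix} hold. Put $\Delta=\min_{l\ne m}\|\mu_l^*-\mu_m^*\|\ge0$ and $\delta=\min(1,\Delta/\tau)$. There is a constant $C$, depending only on $k$ and $\pi_0$, such that if $\alpha n\ge Cp$, then with probability at least $1-\alpha$,
\[
d_H(\widehat M,M^*)\le C\,\tau\,\psi(\alpha n,p,\delta).
\]
\end{theorem}

At a fixed level $\alpha$, the error is $O(\tau\sqrt{p/n})$ whenever $\Delta/\tau$ is bounded below. This covers the setting of \cite[Theorem 3.2]{guan} and every fixed $\sigma$. The centers may coincide in all but one coordinate, and the sample need not contain a single complete row. With no separation at all, the error is $O(\tau\{(p/n)^{1/4}+n^{-1/(4k-2)}\})$, the complete-data rate of \cite{doss}. For $\gamma=0$, the first minimum in $\psi$ improves the term $(p/n)^{1/4}$ in the bound of \cite{liu} quoted above.

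We next show that the rate is optimal. Let $\Theta(\Delta)$ be the set of $(\pi^*,M^*)$ with weights at least $1/(2k)$ and centers at mutual distance at least $\Delta$. Put
\[
\mathcal R(\epsilon)=\inf_{\widetilde M}\ \sup_{\Theta(\Delta)}\ \Pr\{d_H(\widetilde M,M^*)\ge\epsilon\},
\]
where the infimum is over all estimators.

\begin{theorem}\label{thm:lower}
Let $\xi\sim\mathcal N(0,\sigma^2I_p)$ with $\sigma>0$. Consider mechanism \eqref{mech} with $\gamma^2=1/\lambda^*$, or complete data with $\gamma=0$. Let $\Delta\ge0$ and $\delta=\min(1,\Delta/\tau)$.
\begin{itemize}
\item[(a)] For all $n$ and $p$, $\mathcal R(\tau\sqrt{p/n}/12)\ge1/7$.
\item[(b)] If $n\ge p$ and $p\sigma^2\ge\kappa\tau^2$ with $\kappa\in(0,1]$, then $\mathcal R(c\,\tau\,\psi(n,p,\delta))\ge1/7$, where $c>0$ depends only on $k$ and $\kappa$.
\end{itemize}
\end{theorem}

Compare this with Theorem~\ref{thm:main} at $\alpha=1/10$. By (b), $\tau\psi(n,p,\delta)$ is the minimax rate for all separations when $\sigma$ and $\lambda^*$ are fixed, and also when $\sigma$ is as small as $\tau/\sqrt p$. By (a), it is the minimax rate for every $\sigma$ when $\Delta/\tau$ is bounded below. In particular, we obtain the exact condition for recovery.

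\begin{corollary}\label{cor}
Fix $k$, $\Delta>0$ and $\lambda^*>0$. Consider mechanism \eqref{mech} and noise $\mathcal N(0,\sigma^2I_p)$, where $\sigma>0$ and $p$ may depend on $n$. An estimator that is consistent uniformly over $\Theta(\Delta)$ exists if and only if
\[
\frac{p\,(\sigma^2+1/\lambda^*)^2+(\sigma^2+1/\lambda^*)^{2k-1}}{n}\to0 .
\]
\end{corollary}

For fixed $p$, the condition $\sigma^2\log n\to0$ is thus replaced by $\sigma^2=o(n^{1/(2k-1)})$, which lets the noise grow. For bounded $\sigma$, the condition is $p=o(n)$.

The tuning parameter in \cite[Theorem 3.2]{guan} is a function of $\sigma^2\lambda^*$. Our last theorem needs neither quantity.

\begin{theorem}\label{thm:adapt}
Consider mechanism \eqref{mech} and the mixture of Assumption~\ref{as:mix} with noise $\mathcal N(0,\sigma^2I_p)$, but with $\sigma$ and $\lambda^*$ unknown. Suppose that $\sigma,\lambda^*\in[1/B,B]$ and $\max_l\|\mu_l^*\|\le B$ for a known $B\ge1$. If $p>k$, there is an estimator satisfying the conclusion of Theorem~\ref{thm:main}, with $C$ depending also on $B$. If $p\le k$, there is a consistent estimator.
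\end{theorem}

\section{Optimization}\label{sec:opt}

\subsection{Algorithm}

The subspace \eqref{V} is expensive to compute for large $p$. The following variant applies when $\max_l\|\mu_l^*\|\le B\tau$ for a known $B$. Rescale so that $\tau=1$, and put $\bar p=p\log(4p)$.
\begin{enumerate}
\item From the first $n_1=\lfloor n/2\rfloor$ rows, compute Minsker's estimator \cite{minsker}
\[
\widehat S=\frac1{n_1\theta}\sum_{i\le n_1}\varphi\big(\theta(Y_i-\Sigma)\big),\qquad\varphi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2).
\]
Here $\varphi$ acts on eigenvalues, $\theta^2=2\log(4p/\alpha)/(n_1\nu)$, and $\nu=C_Bp$ for a large constant $C_B$. Let $V$ be spanned by the top $\min(k,p)$ eigenvectors of $\widehat S$.
\item In \eqref{loss}, replace $p$ by $\bar p$. Replace the average over $\cB$ by the average over its points in a cubic lattice of mesh $n^{-1/2}$.
\item Enumerate $n^{-1/2}$-nets for the weights and for the projections $(I-Q)\mu_l$ in the ball of radius $B$. For each choice, minimize the loss over the $Q\mu_l$, subject to $\|Q\mu_l\|\le B$, to accuracy $1/n$. Return the best result.
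\end{enumerate}

\subsection{Convergence and complexity}

For $t\in V$, the function $F_{\pi,M}(t)$ does not depend on the $Q\mu_l$, and $Q\nabla F_{\pi,M}(t)$ is linear in them. Hence each problem in Step 3 is convex. The algorithm needs $O(n)$ eigendecompositions and $n^{O(k^2)}$ convex programs of polynomial size. For fixed $k$ and $B$, its arithmetic cost is polynomial in $n$ and $p$.

\begin{proposition}\label{prop:alg}
Under Assumptions~\ref{as:miss} and~\ref{as:mix} and $\max_l\|\mu_l^*\|\le B\tau$, the output satisfies Theorem~\ref{thm:main} with $p$ replaced by $p\log(4p)$ and with $C$ depending also on $B$.
\end{proposition}

\section{Conclusion and discussions}\label{sec:concl}

For estimating the centers of a mixture, mechanism \eqref{mech} acts like an increase of the noise variance from $\sigma^2$ to $\sigma^2+1/\lambda^*$. Vanishing noise, fixed dimension and coordinatewise separation are not needed for recovery.

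Some limitations remain. First, the guarantees concern new estimators, which cost more than MNAR-$k$-means and which we have not tested numerically. Their constants grow quickly with $k$. Second, when both $\Delta\ll\tau$ and $p\sigma^2\ll\tau^2$, our upper bound holds but we do not claim that it is sharp. Third, outside Theorem~\ref{thm:adapt} the mechanism must be known, and Assumption~\ref{as:miss} excludes mechanisms that always hide a whole interval of values.

\appendix

\section{Proof of Proposition~\ref{prop:fail}}

In both cases $\Pr(x>a/2)>0$ and $\E[(x-a)\mathbf 1(x>a/2)]\ge0$. Indeed, in case (i) the expectation equals $\sigma\{\phi(u)-u(1-\Phi(u))\}>0$, where $u=a/(2\sigma)$ and $\phi,\Phi$ are the standard normal density and distribution function. In case (ii) both optimal cells have positive mass, and $a$ is the mean of its cell.

Write $q=q_{\lambda^*}$ and $L(\mu_1,\mu_2)=\E[q(x)\min_l(x-\mu_l)^2]$. Since $q$ is strictly increasing on $(0,\infty)$, we have $(q(x)-q(a))(x-a)>0$ for $x>a/2$, $x\neq a$. Therefore
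\[
\partial_{\mu_2}L(0,a)=-2\E[q(x)(x-a)\mathbf 1(x>a/2)]<-2q(a)\E[(x-a)\mathbf 1(x>a/2)]\le0 .
\]
By continuity, there are $a'>a$ and $\epsilon>0$ such that $L(0,a')$ is less than the minimum of $L$ over the closed $\epsilon$-neighborhood of $(0,a)$. By the uniform law of large numbers on compact sets, the same holds for $\widehat L^0_n$ with probability tending to one. Finally, $\widehat L_n^\lambda\ge\widehat L_n^0$ everywhere, while $\widehat L_n^\lambda(0,a')=\widehat L_n^0(0,a')$ for every $\lambda$. \qed

\section{Proof of Theorem~\ref{thm:free}}

Let $P$ be the law of $x$. At $P'=P$, the first term of \eqref{free} has expectation $O(1/n)$ by Lemma~\ref{lem:key}(a). The second tends to zero by the law of large numbers, since $\operatorname{tr}Y\ge0$ has mean $\E\|x\|^2$. The candidates approximate $P$ in the Wasserstein distance $W_2$, so \eqref{free} also tends to zero in probability at $\widehat P_n$.

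Every subsequence has a further subsequence along which both convergences are almost sure, and we work along it. The second moments of $\widehat P_n$ converge to that of $P$, so $(\widehat P_n)$ is tight. Every weak limit point has the characteristic function of $P$. Hence $W_2(\widehat P_n,P)\to0$.

We conclude as in \cite{pollard}. The function $u\mapsto\min_l\|u-\mu_l\|$ is $1$-Lipschitz, so its $L^2$ norms under $\widehat P_n$ and $P$ differ by at most $W_2(\widehat P_n,P)$, uniformly in $M$. Thus the $P$-risk of $\widetilde M_n$ tends to the minimum. Take any subsequence along which each center converges or tends to infinity. By Fatou's lemma the finite limits form an optimal set, which must be $M^\circ$. As $M^\circ$ has $k$ points, no center escapes. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By rescaling we may take $\tau=1$, so that $\sigma,\gamma\le1$. Put $N=\alpha n$. Constants $C,c>0$ depend only on $k$ and $\pi_0$.

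\emph{Step 1: the subspace.} Let $S=\sum_l\pi^*_l\mu_l^*\mu_l^{*T}=\E Y-\Sigma$ and $s(v)=v^TSv$. We show that, with probability at least $1-\alpha/2$,
\begin{equation}\label{sub}
\max_l\|Q\mu_l^*\|^4\le Cp/N\le1 .
\end{equation}
This is trivial for $p\le k$, so let $p>k$. For unit $v$ we have $\sum_l\pi^*_l\ip v{\mu^*_l}^4\le s(v)^2/\pi_0$. Lemma~\ref{lem:key}(c) then gives
\begin{equation}\label{varY}
\operatorname{Var}(v^TYv)\le\E\ip vx^4+8\E\ip vx^2+4\le\frac{8s(v)^2}{\pi_0}+8s(v)+36\le\frac{36(1+s(v))^2}{\pi_0}.
\end{equation}
Since $K\le Cp/\alpha$, each block has at least $cN/p$ rows. Call block $b$ \emph{bad for $v$} if
\[
\{v^T(\bar Y_b-\Sigma-S)v\}^2>\beta^2\{v^T(I+S)v\}^2,\qquad \beta=C\sqrt{p/N}.
\]
By Chebyshev's inequality, for a suitable constant in $\beta$ this has probability at most $1/8$ for each $v$. The hypothesis on $N$ lets us assume $\beta\le1/2$.

Badness is decided by the sign of a quartic polynomial in $v$. By Warren's theorem in the form given in \cite{gj}, any $J\ge p$ polynomials of degree at most $4$ in $p$ variables have at most $(32eJ/p)^p$ sign patterns. So the events ``bad for $v$'' form a class of VC dimension at most an absolute constant times $p$.

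For a class of VC dimension $d$ and $K$ independent observations, the largest deviation of frequencies from probabilities has expectation at most an absolute constant times $\sqrt{d/K}$ \cite[Theorem 8.3.23]{vershynin}. By McDiarmid's inequality, it exceeds its expectation by more than $\sqrt{\log(2/\alpha)/(2K)}$ with probability at most $\alpha/2$. Hence, if $C_0$ is large, then with probability at least $1-\alpha/2$ no $v$ has more than $K/4$ bad blocks. On this event,
\[
|\hat s(v)-s(v)|\le\beta(1+s(v))\quad\text{for all unit }v.
\]
A subspace containing all centers has value at most $\beta$ in \eqref{V}. So every unit $v\perp V$ satisfies $s(v)\le\beta+\beta(1+s(v))$, that is, $s(v)\le4\beta$. Thus $\pi_0\|Q\mu_l^*\|^2\le4\beta$, which proves \eqref{sub}.

\emph{Step 2: the loss at the truth.} Condition on the first half of the data and assume \eqref{sub}. Write $F=F_{\pi^*,M^*}$. By Lemma~\ref{lem:key}, $Z/\chi$ and its gradient are unbiased for $F$ and $\nabla F$ on $\cB$. For $t\in\cB$ and unit $v\perp V$, we have $|\chi(t)|\ge1/2$, $|\partial_v\chi(t)|\le1$ and $\E\ip vx^2\le2$. Therefore
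\[
\E|Z/\chi|^2\le4e,\qquad \E|\partial_v(Z/\chi)|^2\le8\E|\partial_vZ|^2+32\E|Z|^2\le C .
\]
Summing over an orthonormal basis of $V^\perp$ and integrating over $\cB$ gives
\[
\E\big[\|\widehat F-F\|_\cB^2+p^{-1}\|Q\nabla(\widehat F-F)\|_\cB^2\big]\le C/n .
\]
By Markov's inequality and \eqref{sub}, $\widehat L(\pi^*,M^*)\le C/N$ with conditional probability at least $1-\alpha/2$.

\emph{Step 3: inversion.} On these events we also have $\widehat L(\hat\pi,\widehat M)\le C/N$. By the triangle inequality, the hypotheses of Lemma~\ref{lem:inv} hold with $\epsilon=CN^{-1/2}$ and $\eta^2=\sqrt p\,\epsilon$. Its conclusion is the asserted bound. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}

For the theorem, rescale so that $\tau=1$. We use the standard inequalities of Assouad, Le Cam and Fano \cite[Chapter 2]{tsybakov}. A Gaussian integral shows that an entry with law $\mathcal N(a,\sigma^2)$ is missing with probability
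\[
m(a)=m(0)\exp\{-a^2/(2\sigma^2+\gamma^2)\}.
\]
For complete data, $m\equiv0$. We have $q(y)\le\min(1,y^2/\gamma^2)$ when $\gamma>0$, and always $\max(\sigma^2,\gamma^2)\ge1/2$. Hence
\begin{equation}\label{qsmall}
1-m(0)\le2\sigma^2,\qquad q(\sigma g)\le2\sigma^2(1+g^2)\quad(g\in\R).
\end{equation}

\emph{Part (a).} Let $h=1/(4\sqrt n)$. Take equal weights and $\mu_1=h\omega$ with $\omega\in\{\pm1\}^p$. Fix the other centers at distance at least $\Delta+3h\sqrt p$ from the origin and from each other. These parameters lie in $\Theta(\Delta)$, and $d_H(M_\omega,M_{\omega'})=2h\sqrt{\operatorname{Ham}(\omega,\omega')}$, where $\operatorname{Ham}$ is the Hamming distance.

The Hellinger affinity between masked entries with means $h$ and $-h$ is
\[
(1-m(0))e^{-h^2/(2\sigma^2)}+m(h)\ge1-2h^2,
\]
by \eqref{qsmall}. The affinity is multiplicative over products and jointly concave. So if $\omega,\omega'$ differ in one place, the total variation distance between the two samples is at most $\{1-(1-2h^2)^{2n}\}^{1/2}\le1/2$.

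Given an estimator $\widetilde M$, let $\hat\omega$ minimize $d_H(\widetilde M,M_{\hat\omega})$. Assouad's lemma gives an $\omega$ with $\E\operatorname{Ham}(\hat\omega,\omega)\ge p/4$. As $\operatorname{Ham}\le p$, we have $\operatorname{Ham}(\hat\omega,\omega)\ge p/8$ with probability at least $1/7$. On that event $d_H(\widetilde M,M_\omega)\ge h\sqrt{p/8}\ge\sqrt{p/n}/12$.

\emph{Part (b): likelihood ratios.} Constants now depend on $k$ and $\kappa$. Let $P_\mu$ be the law of a row when $x\sim\mathcal N(\mu,\sigma^2I_p)$. Then $dP_\mu/dP_0=\prod_j\ell_{\mu_j}$, where
\[
\ell_a=\begin{cases}\exp\{ag/\sigma-a^2/(2\sigma^2)\}&\text{if the entry is observed and equals }\sigma g,\\ \exp\{-a^2/(2\sigma^2+\gamma^2)\}&\text{if it is missing.}\end{cases}
\]
This formula makes sense for complex $a$, and $\E_0\ell_a=1$ by analytic continuation. Let $|a|\le\sigma$. Then $|\ell_a-1|$ is at most $(|a|/\sigma)(1+|g|)e^{1+|g|}$ in the first case and at most $e|a|$ in the second. By \eqref{qsmall},
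\[
\E_0|\ell_a|^2=1+\E_0|\ell_a-1|^2\le1+C|a|^2 .
\]

Call a real unit vector \emph{flat} if its entries are at most $2/\sqrt p$ in absolute value, and put $R=\sqrt\kappa/4$. For flat $u,v$ and complex $|y|,|z|\le R$, the entries of $yu+zv$ have modulus at most $\sigma$. So $\Lambda(y,z)=\prod_j\ell_{yu_j+zv_j}$ satisfies $\E_0|\Lambda(y,z)|^2\le e^{4CR^2}$. By Cauchy's formula and Minkowski's inequality,
\begin{equation}\label{der}
\|\partial_y^i\partial_z^j\Lambda(y,z)\|_{L^2(P_0)}\le C\qquad(|y|,|z|\le R/2,\ i+j\le2k).
\end{equation}
Put $c_0=R/(4k)$. If $\delta\ge c_0$, then $\psi(n,p,\delta)\le C\sqrt{p/n}$ and part (a) suffices. So assume $\delta=\Delta<c_0$. It is enough to treat the two terms of $\psi$ separately.

\emph{The second term of $\psi$.} Start from weights $\pi_l(0)=1/k$ and nodes $y_l(0)=2(l-1)$. The Jacobian of $(\pi,y)\mapsto(\sum_l\pi_ly_l^i)_{i=0}^{2k-1}$ at this point is a column-rescaled confluent Vandermonde matrix, so it is invertible. Hence there is a smooth curve $(\pi(s),y(s))$, $0\le s\le s_0$, along which the moments of orders $0,\dots,2k-2$ are constant and the last moment increases by $s$.

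We have $y'(0)\ne0$. Otherwise the first $k$ moment equations would force $\pi'(0)=0$, and the last moment would have derivative zero. After decreasing $s_0$, we therefore have $\pi_l(s)\ge1/(2k)$ and $cs\le\max_l|y_l(s)-y_l(0)|\le1/2$.

Let $h=\max\{\delta,c_0n^{-1/(4k-2)}\}\le c_0$, and let $u$ be flat. Let $P^{(s)}$ be the law of a row for weights $\pi(s)$ and centers $hy_l(s)u$. These parameters lie in $\Theta(\Delta)$, and the centers for $s$ and for $0$ are at $d_H$-distance at least $csh$.

Let $T(y)$ be $\Lambda(y,0)$ minus its Taylor polynomial of degree $2k-2$ at zero. By \eqref{der}, $T(y)$ and $T'(y)$ have $L^2(P_0)$ norms at most $C|y|^{2k-1}$ and $C|y|^{2k-2}$. As the moments match,
\[
\Big\|\frac{d(P^{(s)}-P^{(0)})}{dP_0}\Big\|_{L^2(P_0)}=\Big\|\sum_l\big\{\pi_l(s)T(hy_l(s))-\pi_l(0)T(hy_l(0))\big\}\Big\|_{L^2(P_0)}\le Csh^{2k-1}.
\]
Since $y_1(0)=0$, we have $P^{(0)}\ge P_0/k$. So the chi-square divergence, and hence the Kullback--Leibler divergence, of $P^{(s)}$ from $P^{(0)}$ is at most $Cs^2h^{4k-2}$.

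Take $s=c_1n^{-1/2}h^{1-2k}$ with $c_1$ small. Then $s\le s_0$, and the two samples are within total variation distance $1/2$. By Le Cam's inequality, every estimator has error at least $csh/2$ with probability at least $1/4$ under one of the two laws. Finally,
\[
sh=c_1n^{-1/2}h^{2-2k}\ge c_1\min\{\delta^{2-2k}n^{-1/2},\,n^{-1/(4k-2)}\}.
\]

\emph{The first term of $\psi$.} If $p$ is below an absolute constant, this term is at most a constant times the second. So let $p$ be large. Let $u$ be a flat vector supported on the first $\lfloor p/2\rfloor$ coordinates. Let $\mathcal V$ be a maximal family of normalized sign vectors on the other coordinates with $|\ip v{v'}|\le1/2$ for $v\neq v'$. These vectors are flat, and Hoeffding's inequality gives $|\mathcal V|\ge e^{p/16}/2$.

For $v\in\mathcal V$ take equal weights and the centers
\[
\mu_l=(l-1)\delta u+d_lbv,\qquad d_l=(-1)^{l-1}\binom{k-1}{l-1},\qquad b=c_2\min\Big\{\Big(\frac pn\Big)^{1/4},\delta^{1-k}\sqrt{\frac pn}\Big\},
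\]
with $c_2$ small. These parameters lie in $\Theta(\Delta)$. The center $\mu_1=bv$ is at distance at least $b\sqrt3/2$ from the span of $u$ and $v'$. So different $v$ give centers at $d_H$-distance at least $b\sqrt3/2$.

Compare each row law with the one for $b=0$, which does not depend on $v$ and is at least $P_0/k$. By \eqref{der}, the difference of their $P_0$-densities is
\[
\frac bk\sum_ld_l\,\partial_z\Lambda((l-1)\delta,0)+O(b^2)\quad\text{in }L^2(P_0).
\]
The sum is a finite difference of order $k-1$, so its norm is at most $C\delta^{k-1}$. The Kullback--Leibler divergence between the samples is therefore at most $Cn(b^2\delta^{2k-2}+b^4)\le Cc_2^2p$. By Fano's inequality, every estimator has error at least $b\sqrt3/4$ for some $v$, with probability at least $1-(Cc_2^2p+\log2)/\log|\mathcal V|\ge1/2$. \qed

\emph{Proof of Corollary~\ref{cor}.} Let $\rho_n=(p\tau^4+\tau^{4k-2})/n$, and note that $\tau\ge\gamma>0$. If $\rho_n\to0$, apply Theorem~\ref{thm:main} with $\alpha=\sqrt{\rho_n}$. Then $\alpha n/p\to\infty$ and $\tau\psi(\alpha n,p,\delta)\le\rho_n^{1/8}+\rho_n^{1/(8k-4)}\to0$.

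Conversely, suppose that a uniformly consistent estimator exists. By Theorem~\ref{thm:lower}(a), $p/n\to0$. So $\rho_n\to0$ along subsequences on which $\tau$ is bounded. Along subsequences with $\tau\to\infty$, part (b) eventually applies with $\kappa=1/2$ and $\delta=\Delta/\tau$, and gives $\tau\psi(n,p,\delta)\to0$. With $A=\tau(p/n)^{1/4}$ and $A'=\tau n^{-1/(4k-2)}$, we have
\[
\tau\psi(n,p,\delta)\ge c\min(A,A^2)+c\min(A',A'^{\,2k-1})
\]
for a constant $c>0$ depending on $k$ and $\Delta$. Hence $\rho_n=A^4+A'^{\,4k-2}\to0$. \qed

\section{Proof of Theorem~\ref{thm:adapt}}

Constants may depend on $B$, and $N=\alpha n$. We estimate $(\sigma,\lambda^*)$ from half of the rows. On the other half we run the method of Section~\ref{sec:proposed} at level $\alpha/2$, with these estimates and with $\tau$ replaced by the upper bound $(B^2+B)^{1/2}$. This replacement changes the asserted bound only by a constant factor. Since $0\le\partial_\lambda\log q_\lambda(y)\le1/\lambda$, we have
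\begin{equation}\label{ratio}
|q_\lambda(y)/q_{\lambda'}(y)-1|\le C|\lambda-\lambda'|\qquad(y\ne0,\ \lambda,\lambda'\in[1/B,B]).
\end{equation}

\emph{Step 1: preliminary estimates.} Let $\theta=(G,\varsigma,\lambda)$ range over the compact set in which $G$ is a probability measure with at most $k$ atoms in $[-B,B]$ and $\varsigma,\lambda\in[1/B,B]$. Let $f_{G,\varsigma}$ be the density of $G*\mathcal N(0,\varsigma^2)$, and put $H_\theta(y)=\int_{-\infty}^yq_\lambda f_{G,\varsigma}$. At the true value $\theta^*$ for the first coordinate, this is $\Pr(r_1=1,x_1\le y)$. Let $\widehat H$ be its empirical version.

Suppose $p>k$. Let $\hat e(\lambda)$ be the smallest eigenvalue of the leading $(k+1)\times(k+1)$ block of the average of $Y$, computed with $q_\lambda$. The same block of $\E Y=S+\sigma^2I$ has smallest eigenvalue $\sigma^2$, because $S$ has rank at most $k$. Let $\hat\theta=(\widehat G,\hat\sigma,\hat\lambda)$ minimize
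\[
\|\widehat H-H_\theta\|_\infty+|\varsigma^2-\hat e(\lambda)|.
\]

The entries of $Y$ have bounded second moments, by \eqref{varY} and polarization. By \eqref{ratio}, using $\lambda$ in place of $\lambda^*$ changes $Y_{jj'}$ by at most $C|\lambda-\lambda^*||Y_{jj'}|$. The Dvoretzky--Kiefer--Wolfowitz, Chebyshev and Weyl inequalities therefore give, with probability at least $1-\alpha/2$,
\[
\|\widehat H-H_{\theta^*}\|_\infty\le CN^{-1/2},\qquad|\hat e(\lambda)-\sigma^2|\le C(N^{-1/2}+|\lambda-\lambda^*|)\quad\text{for all }\lambda.
\]
It follows that $\|H_{\hat\theta}-H_{\theta^*}\|_\infty\le CN^{-1/2}$ and $|\hat\sigma^2-\sigma^2|\le C(N^{-1/2}+|\hat\lambda-\lambda^*|)$. Either $|\hat\lambda-\lambda^*|\le N^{-1/2}$, or Lemma~\ref{lem:pilot}(b) applies with $L=2C$. In both cases
\[
\varepsilon:=|\hat\sigma^2-\sigma^2|+|\hat\lambda-\lambda^*|\le CN^{-1/2}.
\]
If $p\le k$, omit the eigenvalue term. Then $\varepsilon\to0$ in probability, by compactness and Lemma~\ref{lem:pilot}(a).

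\emph{Step 2: the effect of plugging in.} Condition on $\hat\theta$. Let $\tilde w,\widetilde Z,\widetilde Y$ be computed with $\hat\lambda$. Let $y\sim\mathcal N(a,\sigma^2)$ with $|a|\le B$, and let $s$ be complex with $|s|\le2$. For every bounded even function $h$,
\begin{equation}\label{even}
|\E\,h(y)(e^{\ii sy}-1)|\le C\|h\|_\infty(|s||a|+|s|^2).
\end{equation}
To see this, expand the exponential to first order. The map $a\mapsto\E\,h(y)y$ vanishes at zero and is $C\|h\|_\infty$-Lipschitz.

Put $U=\tilde w(e^{\ii sy}-1)$. By \eqref{ratio} and $y^2/q_{\lambda^*}(y)\le y^2+B$, we have $\E|U|^2\le C|s|^2$. Apply \eqref{even} with $h=1$, $h=q_{\lambda^*}/q_{\hat\lambda}$ and their difference. With $e_{s,a}=|s||a|+|s|^2$, this gives
\[
|\E e^{\ii sy}|\le1+Ce_{s,a},\qquad\E|1+U|^2\le1+Ce_{s,a},\qquad|\E(1+U)-\E e^{\ii sy}|\le C\varepsilon e_{s,a}.
\]
Given the label $l$, the coordinates are independent. Also $\sum_je_{t_j,\mu_{lj}^*}\le2B+4$ for $t\in\mathbb C^p$ with $\|t\|\le2$. Multiplying over $j$, telescoping the difference of products and averaging over $l$, we obtain for these $t$
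\[
\E|\widetilde Z(t)|^2\le C,\qquad\big|\E\widetilde Z(t)-\E e^{\ii\sum_jt_jx_j}\big|\le C\varepsilon .
\]
So $\widetilde Z(t)\exp(\hat\sigma^2\sum_jt_j^2/2)$ estimates $F(t)$ with variance at most $C$ and bias at most $C\varepsilon$. By Cauchy's formula, the same is true of its derivative in any unit direction at $\|t\|\le1$. It is also true of $v^T\widetilde Yv-\hat\sigma^2=-\partial_v^2\widetilde Z(0)-\hat\sigma^2$ as an estimator of $s(v)$.

Now repeat Appendix~\ref{app:main}. In Step 1 there, the mean squared error of a block average is at most $C(p/N+\varepsilon^2)$. In Step 2 there, apply Markov's inequality to the centered terms; the bias adds at most $C\varepsilon^2$ to the loss. For $p>k$ we have $\varepsilon^2\le C/N$, so all bounds keep their order. For $p\le k$ we have $Q=0$ and $\|F-F_{\hat\pi,\widehat M}\|_\cB\to0$ in probability. Lemma~\ref{lem:inv} with $\eta^2=\epsilon$ then gives consistency. \qed

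\section{Proof of Proposition~\ref{prop:alg}}

By \eqref{varY}, the bound on the centers and polarization, $\E\{u^T(Y-\Sigma)v\}^2\le C$ for unit $u,v$. Summing over a basis of vectors $u$ gives $\|\E(Y-\Sigma)^2\|\le\nu$. Under this condition, \cite[Theorem 3.1]{minsker} states that
\[
\Pr(\|\widehat S-S\|\ge y)\le2p\exp(-n_1\theta y+n_1\theta^2\nu/2).
\]
With $y=\theta\nu$, we get $\|\widehat S-S\|\le C\sqrt{\bar p/N}$ with probability at least $1-\alpha/2$. Since $S$ has rank at most $k$, Weyl's inequality gives $s(v)\le2\|\widehat S-S\|$ for unit $v\perp V$. This is \eqref{sub} with $\bar p$ in place of $p$.

The variance bounds in Step 2 of Appendix~\ref{app:main} hold pointwise in $t$, so they also apply to the lattice average. On bounded parameters, $F_{\pi,M}(t)$ and $Q\nabla F_{\pi,M}(t)$ are $C$-Lipschitz in $(t,\pi,M)$. Hence the truth, rounded to the nets, has loss at most $C/N$, and so does the output.

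Rounding the coordinates of $t$ toward zero maps $\cB$ to its lattice points. Each fiber has uniform probability at most $C$ divided by the number of lattice points. So the $\cB$-norm of a $C$-Lipschitz function is at most $C$ times its lattice norm plus $Cn^{-1/2}$. Lemma~\ref{lem:inv} therefore applies with $\epsilon=CN^{-1/2}$ and $\eta^2=\sqrt{\bar p}\,\epsilon$. \qed

\section{Other lemmas and proofs}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Condition on $x$ and put $\zeta_j=(w_j-1)x_j$. These variables are independent and centered. By Assumption~\ref{as:miss}, $\E\zeta_j^2\le\gamma^2$ and $x_j^2\E\zeta_j^2\le\gamma^4$. Let $h_j(s)=(1-e^{-\ii sx_j})/x_j$, with $h_j=0$ if $x_j=0$. Then $|h_j(s)|\le|s|$, $|h_j'(s)|\le1$, and
\[
Z(t)=e^{\ii\ip tx}W(t),\qquad W(t)=\prod_j\{1+\zeta_jh_j(t_j)\}=\sum_{J\subset\{1,\dots,p\}}\ \prod_{j\in J}\zeta_jh_j(t_j).
\]
Hence $\E W=1$ and $\E|W|^2\le\prod_j(1+\gamma^2t_j^2)\le e^{\gamma^2\|t\|^2}$, which proves (a). The conditional expectation is a finite sum and can be differentiated in $t$. This gives the means in (b) and (c).

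The products $\prod_{j\in J}\zeta_j$ are orthogonal. By the Cauchy--Schwarz inequality,
\begin{align*}
\E|\partial_vW|^2&\le\sum_J\gamma^{2|J|}|J|\sum_{j\in J}v_j^2\prod_{j'\in J\setminus\{j\}}t_{j'}^2\\
&\le\gamma^2\sum_{m\ge0}(m+1)\frac{(\gamma^2\|t\|^2)^m}{m!}=\gamma^2(1+\gamma^2\|t\|^2)e^{\gamma^2\|t\|^2}.
\end{align*}
Since $|\partial_vZ|\le|\ip vx||W|+|\partial_vW|$, part (b) follows. For (c), expand
\[
v^TYv-\ip vx^2=\sum_jv_j\zeta_j(2\ip vx-v_jx_j)+2\sum_{j<j'}v_jv_{j'}\zeta_j\zeta_{j'} .
\]
All terms are orthogonal. The first sum has variance at most $8\gamma^2\ip vx^2+2\gamma^4$, and the second at most $2\gamma^4$.
\end{proof}

In the next two lemmas $\tau=1$, $V$ is any subspace with $1\le\dim V\le k$, and $\int_\cB$ denotes the average over $\cB$. We use the metric $\rho(u,u')=\min(1,\|u-u'\|)$.

\begin{lemma}\label{lem:test}
Let $a\in V$, and let $A$ be a nonempty list of at most $2k$ points of $V\setminus\{a\}$. There is a function $f(u)=\int_\cB g(t)e^{\ii\ip tu}dt$ on $V$ with $f(a)=1$ and
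\[
\|g\|_\cB\le\frac C{\prod_{y\in A}\rho(a,y)},\qquad|f(u)|\le C\prod_{y\in A}\frac{\rho(u,y)}{\rho(a,y)}.
\]
In particular, $f$ vanishes on $A$. Moreover, $|f(u)-1|\le C\|u-a\|/s$ whenever $\|u-a\|\le s\le\min_{y\in A}\rho(a,y)$. The constant $C$ depends only on $k$.
\end{lemma}

\begin{proof}
For $y\in A$ put
\[
t_y=\frac{\rho(a,y)\,(a-y)}{4k\|a-y\|^2},\qquad f_y(u)=\frac{e^{\ii\ip{t_y}{u-y}}-1}{e^{\ii\ip{t_y}{a-y}}-1}.
\]
Then $\|t_y\|\le1/(4k)$ and $\ip{t_y}{a-y}=\rho(a,y)/(4k)$. The denominator of $f_y$ therefore has modulus at least $\rho(a,y)/(8k)$, and
\[
|f_y(u)|\le16k\,\rho(u,y)/\rho(a,y),\qquad|f_y(u)-1|\le2\|u-a\|/\rho(a,y).
\]
Let $\bar f(u)$ be the average of $e^{\ii\ip t{u-a}}$ over $t\in\frac12\cB$. It satisfies $|\bar f|\le1$ and $|\bar f(u)-1|\le\|u-a\|$. So $f=\bar f\prod_{y\in A}f_y$ has the stated pointwise properties.

Expanding the product gives at most $2^{2k}$ terms. Each is an average of $e^{\ii\ip tu}$, times a factor of modulus at most $\prod_y8k/\rho(a,y)$, over a translate of $\frac12\cB$. The translation is a sum of some of the $t_y$ and has norm at most $1/2$, so the translate lies in $\cB$. This gives $g$ with $|g|\le2^{3k}\prod_y8k/\rho(a,y)$.
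\end{proof}

\begin{lemma}\label{lem:inv}
Let $(\pi,M)$ and $(\hat\pi,\widehat M)$ have weights at least $\pi_0$. Put $D=F_{\pi,M}-F_{\hat\pi,\widehat M}$ and $\delta=\min_{l\ne m}\rho(\mu_l,\mu_m)$. Suppose that $0<\epsilon\le\eta^2\le1$ and
\[
\|D\|_\cB\le\epsilon,\qquad\|Q\nabla D\|_\cB\le\eta^2,\qquad\|Q\mu_l\|,\|Q\hat\mu_l\|\le\eta\quad(l\le k).
\]
There are $c,C>0$, depending only on $k$ and $\pi_0$, such that $\epsilon\le c$ implies
\[
d_H(M,\widehat M)\le C\min\{\eta,\eta^2\delta^{1-k}\}+C\min\{\epsilon^{1/(2k-1)},\epsilon\delta^{2-2k}\}.
\]
\end{lemma}

\begin{proof}
Write $\mu_l=a_l+b_l$ and $\hat\mu_l=\hat a_l+\hat b_l$, with $a_l,\hat a_l\in V$ and $b_l,\hat b_l\in V^\perp$. Put $\epsilon_1=\epsilon^{1/(2k-1)}$. For $f,g$ as in Lemma~\ref{lem:test}, integrating $gD$ and $gQ\nabla D$ over $\cB$ gives
\begin{align}
\Big|\sum_m\pi_mf(a_m)-\sum_m\hat\pi_mf(\hat a_m)\Big|&\le\epsilon\|g\|_\cB,\label{t1}\\
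\Big\|\sum_m\pi_mf(a_m)b_m-\sum_m\hat\pi_mf(\hat a_m)\hat b_m\Big\|&\le\eta^2\|g\|_\cB.\label{t2}
\end{align}

\emph{Step 1: a bound without separation.} Fix $l$ and suppose that $\rho_0=\min_m\rho(a_l,\hat a_m)>0$. Let $\vartheta\in(0,1)$ be a small constant. The $k$ intervals $[\vartheta^{j+1}\rho_0,\vartheta^j\rho_0)$, $0\le j<k$, are disjoint. So one of them, say $[\vartheta s,s)$, contains none of the $k-1$ distances $\|a_l-a_m\|$, $m\neq l$.

Apply Lemma~\ref{lem:test} with $a=a_l$. Let $A$ consist of all $\hat a_m$ and of those $a_m$ with $\|a_m-a_l\|\ge s$. Then $A$ has at most $2k-1$ points, so $\|g\|_\cB\le Cs^{1-2k}$. The remaining $a_m$ lie within $\vartheta s$ of $a_l$, so $\operatorname{Re}f(a_m)\ge0$ for them if $\vartheta$ is small. By \eqref{t1},
\[
\pi_0\le C\epsilon s^{1-2k}\le C\epsilon\rho_0^{1-2k}.
\]
Thus $\rho_0\le C_1\epsilon_1$ for a constant $C_1\ge1$. For small $c$ this is less than $1$, so $\rho_0$ is a Euclidean distance. Exchanging the roles of the two mixtures, we obtain
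\begin{equation}\label{coarse}
d_H\big((a_l)_l,(\hat a_l)_l\big)\le C_1\epsilon_1,\qquad d_H(M,\widehat M)\le C_1\epsilon_1+2\eta .
\end{equation}

\emph{Step 2: small separation.} Suppose that $\delta\le8(C_1\epsilon_1+\eta)$. If $\epsilon_1\ge\eta$, then $\epsilon\delta^{2-2k}\ge c\epsilon_1$. If $\eta>\epsilon_1$, then $\eta^2\delta^{1-k}\ge\eta^2/\delta\ge c\eta$. In both cases \eqref{coarse} implies the claim.

\emph{Step 3: large separation, components in $V$.} Now let $\delta>8(C_1\epsilon_1+\eta)$. Then $\rho(a_l,a_m)\ge3\delta/4$ for $l\ne m$. By \eqref{coarse} we can relabel so that $\|a_l-\hat a_l\|\le\delta/8$ for all $l$. For $l\ne m$, the distance $\rho(a_l,\hat a_m)$ is then within a factor $2$ of $\rho(a_l,a_m)$. Put
\[
\Pi_l=\prod_{m\ne l}\rho(a_l,a_m)\ge c\delta^{k-1}.
\]
If $\hat a_l\ne a_l$, apply Lemma~\ref{lem:test} with $a=a_l$ and with $A$ equal to the other $2k-1$ points. By \eqref{t1}, $\pi_0\le C\epsilon/(\Pi_l^2\|a_l-\hat a_l\|)$. Hence in all cases
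\begin{equation}\label{abound}
\|a_l-\hat a_l\|\le C\epsilon\Pi_l^{-2}\le C\epsilon\delta^{2-2k}.
\end{equation}

\emph{Step 4: large separation, components in $V^\perp$.} Apply Lemma~\ref{lem:test} with $a=a_l$ and $A=(\hat a_m)_{m\ne l}$. Then $\|g\|_\cB\le C\delta^{1-k}$. For $m\ne l$, the pointwise bound on $f$ and \eqref{abound} give
\[
|f(a_m)|\le C\,\frac{\|a_m-\hat a_m\|\,\Pi_m}{\rho(a_m,a_l)\,\Pi_l}\le\frac{C\epsilon}{\delta\,\Pi_m\Pi_l}\le C\epsilon\delta^{1-2k}.
\]
Subtract $\hat b_l$ times the expression in \eqref{t1} from the expression in \eqref{t2}. Every term $\hat\pi_mf(\hat a_m)(\hat b_m-\hat b_l)$ vanishes, so
\[
\Big\|\sum_m\pi_mf(a_m)(b_m-\hat b_l)\Big\|\le C\delta^{1-k}(\eta^2+\epsilon\eta)\le C\eta^2\delta^{1-k}.
\]
The term with $m=l$ is $\pi_l(b_l-\hat b_l)$. In the other terms $\|b_m-\hat b_l\|\le2\eta\le\delta$. Therefore
\[
\|b_l-\hat b_l\|\le C\eta^2\delta^{1-k}+C\epsilon\delta^{2-2k}.
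\]
We also have $\|b_l-\hat b_l\|\le2\eta$, and $\epsilon\delta^{2-2k}\le\epsilon_1$ because $\delta\ge\epsilon_1$. Together with \eqref{abound}, these bounds prove the claim.
\end{proof}

\begin{lemma}\label{lem:pilot}
Let $\theta=(G,\varsigma,\lambda)$ and $\theta'=(G',\varsigma',\lambda')$ be as in the proof of Theorem~\ref{thm:adapt}.
\begin{itemize}
\item[(a)] If $H_\theta=H_{\theta'}$, then $\varsigma=\varsigma'$ and $\lambda=\lambda'$.
\item[(b)] For every $L$ there is $C=C(k,B,L)$ such that $|\varsigma^2-\varsigma'^2|\le L|\lambda-\lambda'|$ implies $|\lambda-\lambda'|\le C\|H_\theta-H_{\theta'}\|_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a finite linear combination of functions $y^me^{uy}$, with $u$ real and $m\ge0$ an integer, an exponential polynomial. Comparing growth as $y\to+\infty$ gives the following fact.
\begin{itemize}
\item[$(*)$] If $\sum_ie^{-\beta_iy^2}E_i(y)\equiv0$ with distinct real $\beta_i$ and exponential polynomials $E_i$, then every $E_i\equiv0$.
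\end{itemize}
The function $q_\lambda f_{G,\varsigma}$ is a sum of two nonzero terms of this form, with exponents $1/(2\varsigma^2)$ and $\lambda+1/(2\varsigma^2)$. This proves (a).

Suppose that (b) fails. Then there is a sequence of pairs satisfying its hypothesis, with $\lambda\ne\lambda'$ and $\|H_\theta-H_{\theta'}\|_\infty/|\lambda-\lambda'|\to0$. List the atoms of $G$ and $G'$ as $u_1,\dots,u_{2k}$, allowing repetitions. By Newton's interpolation formula there are coefficients $c_m$ such that
\[
\int h\,d(G-G')=\sum_{m=1}^{2k}c_m\,h[u_1,\dots,u_m]\quad\text{for all smooth }h,
\]
where brackets denote divided differences. Put $\varrho=|\lambda-\lambda'|+\sum_m|c_m|$. Pass to a subsequence along which all atoms, weights and parameters converge, and
\[
c_m/\varrho\to\dot c_m,\qquad(\varsigma^2-\varsigma'^2)/\varrho\to\dot s,\qquad(\lambda-\lambda')/\varrho\to\dot\lambda .
\]
Then $|\dot\lambda|+\sum_m|\dot c_m|=1$ and $|\dot s|\le L|\dot\lambda|$. By (a), the limits of $\theta$ and $\theta'$ share the same $(\bar\varsigma,\bar\lambda)$. Let $\bar G$ and $\bar u_m$ be the limits of $G'$ and $u_m$. Now divide the identity
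\[
q_\lambda f_{G,\varsigma}-q_{\lambda'}f_{G',\varsigma'}=q_\lambda(f_{G,\varsigma}-f_{G',\varsigma})+q_\lambda(f_{G',\varsigma}-f_{G',\varsigma'})+(q_\lambda-q_{\lambda'})f_{G',\varsigma'}
\]
by $\varrho$. Divided differences are integrals of derivatives over a simplex, so the quotient converges pointwise and is dominated by $Ce^{-cy^2}$. Its integrals over half-lines tend to zero, so the continuous limit vanishes:
\[
(1-e^{-\bar\lambda y^2})A(y)+\dot\lambda\,y^2e^{-\bar\lambda y^2}f_{\bar G,\bar\varsigma}(y)\equiv0 .
\]
Here, with $\phi_{\bar\varsigma}$ the density of $\mathcal N(0,\bar\varsigma^2)$,
\[
A(y)=\sum_m\dot c_m\,\phi_{\bar\varsigma}(y-\cdot)[\bar u_1,\dots,\bar u_m]+\dot s\,\partial_{\varsigma^2}f_{\bar G,\bar\varsigma}(y).
\]
This is $e^{-y^2/(2\bar\varsigma^2)}$ times an exponential polynomial. By $(*)$, $A\equiv0$ and $\dot\lambda=0$, and hence $\dot s=0$.

Finally, integrate $A$ against polynomials. Gaussian convolution maps the polynomials onto themselves, so $\sum_m\dot c_mh[\bar u_1,\dots,\bar u_m]=0$ for every polynomial $h$. Taking $h=1,u,u^2,\dots$ in turn gives $\dot c_m=0$ for all $m$. This contradicts $|\dot\lambda|+\sum_m|\dot c_m|=1$.
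\end{proof}

\end{document}
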